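# Dantzig-type Accuracy at the Accelerated Rate with an Indefinite Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized Dantzig-type estimators remain convex when the Hessian of the loss is indefinite. They achieve this by squaring the Hessian, which uses up the gain from Nesterov's acceleration. We ask whether this loss is the price of indefiniteness, and show that it is not. Under the same restricted eigenvalue condition, and for every decomposable norm, a single-loop proximal algorithm attains the same statistical rate with an iteration count proportional to the square root of the condition number. This dependence is optimal, and the negative eigenvalues do not enter the bound.

## 1 Introduction

Many high dimensional estimators combine a quadratic loss $\mathcal L$, with gradient $\nabla\mathcal L(\theta)=H\theta-b$, and a norm $\mathcal R$:

$$\min_\theta\ \mathcal L(\theta)+\alpha\mathcal R(\theta).\tag{1.1}$$

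With missing covariates or rank-based correlation estimates, $H$ can be indefinite. Then (1.1) is nonconvex and unbounded below. Zhao, Li, Xu and Liu (hereafter ZLXL) avoid this with the regularized Dantzig-type (RDE) estimator

$$\tilde\theta=\arg\min_\theta\ \mathcal R^*_\mu(H\theta-b)+\tau\mathcal R(\theta),\qquad \mathcal R^*_\mu(z)=\max_{\mathcal R(u)\le1}u^\top z-\frac\mu2\|u\|_2^2 .\tag{1.2}$$

Their error bound has order $\Psi\max\{\lambda,\mu\}/\kappa$. Here $\kappa$ is a restricted eigenvalue, $\lambda$ is the noise level, and $\Psi$ is a compatibility constant, equal to $\sqrt s$ for $s$-sparse vectors.

The gradient of the smoothed loss applies $H$ twice and has Lipschitz constant $\|H\|_2^2/\mu$. Acceleration only undoes this square. With $\mu$ and the optimization accuracy both of order $\lambda$, the iteration bound of ZLXL has order $\|H\|_2\|\tilde\theta\|_2/\lambda$. No tuning or restarting makes the worst-case dependence on the condition number better than linear (Proposition 3.2). For positive definite quadratics, the dependence is a square root. **Is the square the price of an indefinite Hessian?**

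We show that it is not. Under the assumptions of ZLXL, their statistical rate is attained with

$$O\Big(\sqrt{L/\kappa}\,\log\big(\mathcal R^*(b)/\mu\big)\Big)\tag{1.3}$$

gradient evaluations and proximal steps, where $L$ is the largest eigenvalue of $H$ or a restricted version of it. The algorithm works on (1.1) directly and needs no side constraint, line search or inner solver. Its analysis rests on three observations.

(a) Evaluating the gradient halfway along the momentum step gives an energy inequality that holds for curvature of either sign.

(b) The restricted eigenvalue condition is assumed only on a cone, but it also limits the negative curvature outside that cone. This creates a barrier that the noise cannot overcome.

(c) The penalty can be lowered at the accelerated rate while the energy stays below the barrier.

The closest results for nonconvex losses are those of Agarwal et al. (2012), Loh and Wainwright (2012, 2015) and Wang et al. (2014). Their iteration bounds are at least linear in a restricted condition number. They also use a side constraint or stronger eigenvalue conditions. Xiao and Zhang (2013) analyzed geometrically decreasing penalties for the convex Lasso, and Lin and Xiao (2015) obtained a square-root rate in that convex setting.

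Acceleration is also known for quasar-convex functions, using line searches (Hinder et al., 2020), inexact proximal solves under constraints (Martínez-Rubio, 2025), or a limit on negative curvature (Hermant et al., 2024). Problem (1.1) is not quasar-convex when $H$ is indefinite. Without noise, $\mathcal L$ is quasar-convex on the ball of radius $\mathcal R(\theta^*)$, but that radius is unknown. To our knowledge, (1.3) is the first accelerated guarantee for this estimation problem with an indefinite Hessian.

**Notations:** $\mathcal R^*$ is the dual norm of $\mathcal R$, and $\delta_{\mathcal N}$ is the orthogonal projection of $\delta$ onto a subspace $\mathcal N$. The extreme eigenvalues of a symmetric matrix are $\Lambda_{\min}$ and $\Lambda_{\max}$. The proximal operator is $\mathcal P_a(z)=\arg\min_\theta\frac12\|\theta-z\|_2^2+a\mathcal R(\theta)$.

We state the assumptions in §2, the algorithm and its complexity in §3, and the statistical results in §4. Limitations are discussed in §5, and the proofs are in §6 and the appendices.

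## 2 Background

The first two assumptions are those of Theorem 4.3 in ZLXL.

**Assumption 2.1.** $\nabla\mathcal L(\theta)=H\theta-b$ with $H\in\mathbb R^{d\times d}$ symmetric, and the true parameter satisfies $\mathcal R^*(\nabla\mathcal L(\theta^*))\le\lambda$ for some $\lambda>0$.

**Assumption 2.2** (Decomposability and Restricted Eigenvalue). There are orthogonal subspaces $\mathcal S\ne\{0\}$ and $\mathcal N$ such that $\theta^*\in\mathcal S$ and $\mathcal R(\theta+\theta')=\mathcal R(\theta)+\mathcal R(\theta')$ for all $\theta\in\mathcal S$, $\theta'\in\mathcal N$. For some $\kappa>0$ and $\gamma\in(0,1]$,

$$\delta^\top H\delta\ge\kappa\|\delta\|_2^2\quad\text{on}\quad\mathcal M_\gamma=\{\delta:\mathcal R(\delta_{\mathcal N})\le(1+\gamma)\mathcal R(\delta_{\mathcal N^\perp})\}.$$

Requiring $\gamma\le1$ loses nothing, since a smaller $\gamma$ weakens the assumption. We set $\Psi=\max_{0\ne\delta\in\mathcal N^\perp}\mathcal R(\delta)/\|\delta\|_2$.

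**Assumption 2.3** (Upper Curvature). The number $L\ge\kappa$ satisfies, with $K=L/\kappa$,

$$\delta^\top H\delta\le L\|\delta\|_2^2+\frac{\kappa}{(48\Psi)^2\sqrt K}\,\mathcal R(\delta)^2\quad\text{for all }\delta .$$

Assumption 2.3 places no restriction on the problem, because it always holds with $L=\Lambda_{\max}(H)$. The second term allows a much smaller $L$ in high dimensions (§4.1).

**Example 2.4.** Let $\mathcal R=\|\cdot\|_1$, $H=\mathrm{diag}(9,-1)$, $\theta^*=(1,0)^\top$ and $b=H\theta^*$. Assumption 2.2 holds with $\kappa=\gamma=1$. Moving from $\theta^*$ to $(1,a)^\top$, with $a>0$, changes the objective (1.1) by $\alpha a-a^2/2$. Under the side constraint $\|\theta\|_1\le1+a$, the global minimizers therefore stay away from $\theta^*$ as $\alpha\to0$, although there is no noise.

## 3 Midpoint Accelerated Proximal Gradient Algorithm

### 3.1 The Algorithm

**Algorithm 1.** Given $\kappa$ and $L$, set

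$$h=\frac1{4\sqrt K},\qquad\beta=\frac1{1+3h},\qquad\alpha_t=\mathcal R^*(b)\Big(1+\frac h{20}\Big)^{-t}.$$

Start from $\theta^{(-1)}=\theta^{(0)}=0$. With $v_t=\theta^{(t)}-\theta^{(t-1)}$, iterate

$$\theta^{(t+1)}=\mathcal P_{\alpha_t/L}\Big(\theta^{(t)}+\beta v_t-\frac1L\nabla\mathcal L\big(\theta^{(t)}+\tfrac\beta2v_t\big)\Big).\tag{3.1}$$

Nesterov's method takes the gradient at $\theta^{(t)}+\beta v_t$, and the heavy ball method takes it at $\theta^{(t)}$. To see why we go halfway, let $P=LI-H/2$. The optimality condition of (3.1) is

$$0\in P(v_{t+1}-\beta v_t)+\nabla\mathcal L\Big(\frac{\theta^{(t)}+\theta^{(t+1)}}2\Big)+\alpha_t\,\partial\mathcal R(\theta^{(t+1)}).\tag{3.2}$$

For a quadratic, the gradient at the midpoint gives the change in $\mathcal L$ exactly. Thus no convexity inequality for $\mathcal L$ is needed.

Inertial schemes with two extrapolation weights are known (Liang et al., 2017), as is the conservation of quadratic energies by the midpoint rule (Hairer et al., 2006). Our potential adapts the usual one for strongly convex acceleration (Wilson et al., 2021).

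### 3.2 Convergence Analysis

The next theorem is the main result. It controls every iterate until the penalty reaches the noise level.

**Theorem 3.1.** Suppose that Assumptions 2.1–2.3 hold. For every $t$ with $\alpha_t\ge27\lambda/\gamma^2$,

$$\|\theta^{(t)}-\theta^*\|_2\le\frac{3\Psi\alpha_t}\kappa,\qquad\mathcal R(\theta^{(t)}-\theta^*)\le\frac{3\Psi^2\alpha_t}\kappa .$$

Moreover, $\alpha_t\le\mathcal R^*(b)\exp\big(-t/(81\sqrt K)\big)$.

The proof is in §6. The classical Chebyshev argument (Nemirovski and Yudin, 1983) shows that this rate is optimal, and that first-order methods for (1.2) cannot match it.

**Proposition 3.2.** Let $\mathcal R=\|\cdot\|_2$, which is the nuclear norm in reduced rank regression with one response. Consider methods that start at $0$ and use linear combinations, proximal steps of $\mathcal R$, and $T\ge1$ gradient evaluations. For $0<\kappa<L$, each of the following holds on some noiseless instance with the spectrum of $H$ in $[\kappa,L]$ and $\|\theta^*\|_2=1$.

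(a) If the gradients are those of $\mathcal L$, the error is at least $\big(\frac{\sqrt K-1}{\sqrt K+1}\big)^T$.

(b) If the gradients are those of $\mathcal R^*_\mu(H\theta-b)$, the error is at least $\big(\frac{K-1}{K+1}\big)^T$. This holds even if $\mu$, $\tau$ and the step sizes change adaptively.

The proof is in Appendix A.

## 4 Statistical Properties

The RDE estimator is tuned by $\kappa$, $\Psi$, $\gamma$ and $\mu$, without knowledge of $\lambda$. We keep this property by applying Lepski's (1990) rule to the iterates.

Given $\mu>0$, run Algorithm 1 up to the first $T$ with $\alpha_T\le\mu$. Call $t\le T$ *admissible* if

$$\|\theta^{(t)}-\theta^{(j)}\|_2\le6\Psi\alpha_j/\kappa\quad\text{and}\quad\mathcal R(\theta^{(t)}-\theta^{(j)})\le6\Psi^2\alpha_j/\kappa\quad\text{for all }0\le j\le t.$$

Let $\hat\theta$ be the iterate with the largest admissible index. This selection uses no products with $H$.

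**Theorem 4.1.** Suppose that Assumptions 2.1–2.3 hold. Then $T\le\lceil81\sqrt K\log_+(\mathcal R^*(b)/\mu)\rceil$, and

$$\|\hat\theta-\theta^*\|_2\le\frac{250\,\Psi\max\{\lambda,\mu\}}{\gamma^2\kappa},\qquad\mathcal R(\hat\theta-\theta^*)\le\frac{250\,\Psi^2\max\{\lambda,\mu\}}{\gamma^2\kappa}.$$

The proof is in §6.3. These are the bounds of ZLXL up to a factor depending only on $\gamma$. With $L=\Lambda_{\max}(H)$, their rates for sparse linear, sparse multivariate and reduced rank regression, and for sparse and latent precision matrices, therefore carry over to $\hat\theta$.

### 4.1 Sparse Linear Regression with Missing Data

Let $y=X\theta^*+w$, where $\theta^*$ is $s$-sparse, the $n$ rows of $X$ are independent $N(0,\Sigma)$, and $w\sim N(0,\sigma^2I)$ is independent of $X$. Each entry of $X$ is independently replaced by zero with known probability $\rho<1$. Let $Z$ be the resulting matrix divided by $1-\rho$. Following Loh and Wainwright (2012), take $\mathcal R=\|\cdot\|_1$ and

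$$H=\frac{Z^\top Z-\rho\,\mathrm{diag}(Z^\top Z)}n,\qquad b=\frac{Z^\top y}n .$$

Write $K_\Sigma=\Lambda_{\max}(\Sigma)/\Lambda_{\min}(\Sigma)$ and $V=\Lambda_{\max}(\Sigma)/(1-\rho)^2$.

**Corollary 4.2.** There are universal constants $C_0,C$ with the following property. Suppose that $d\ge2$ and $n\ge C_0K_\Sigma^2\,s\log d/(1-\rho)^4$. Choose $\kappa=\Lambda_{\min}(\Sigma)/2$, $L=2\Lambda_{\max}(\Sigma)$, $\Psi=\sqrt s$ and $\mu=\|b\|_\infty/n$. Then $T\le\lceil162\sqrt{K_\Sigma}\log n\rceil$ and, with probability at least $1-1/d$,

$$\|\hat\theta-\theta^*\|_2\le C\,\frac{\sigma\sqrt V+V\|\theta^*\|_2}{\Lambda_{\min}(\Sigma)}\sqrt{\frac{s\log d}n}.$$

The proof is in Appendix B. The sample size has the order required by Loh and Wainwright (2012). The factor $K_\Sigma$ in their iteration count becomes $\sqrt{K_\Sigma}$, and neither $\sigma$ nor any norm of $\theta^*$ has to be known.

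## 5 Discussion

Acceleration here depends on the symmetry of $H$. Dantzig-type estimators also apply to nonsymmetric estimating equations, and there the square root is lost. Let $J$ be the lower shift on $\mathbb R^s$, $H=I-(1-\kappa)J$ with $0<\kappa<1$, and $b=e_1$. Then $\delta^\top H\delta\ge\kappa\|\delta\|_2^2$, $\|H\|_2\le2$ and $\theta^*_j=(1-\kappa)^{j-1}$. Linear combinations, soft thresholding and $T$ products with $H$ or $H^\top$ reach only the first $T+1$ coordinates. If $s\ge2T+2$, the relative error is at least $(1-\kappa)^{T+1}/\sqrt2$.

Our results have three limitations. Algorithm 1 matches the accuracy of the RDE estimator but does not compute it. The error constant grows as $\gamma^{-2}$ for small $\gamma$, compared with $\gamma^{-1}$ in ZLXL. Finally, the tolerance in Assumption 2.3 is smaller by a factor $\sqrt K$ than that of Agarwal et al. (2012), although this costs no samples in Corollary 4.2.

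## 6 Proofs of the Main Results

Write $A(x)=\mathcal R(x_{\mathcal N^\perp})$, $B(x)=\mathcal R(x_{\mathcal N})$ and $|x|=A(x)+B(x)$. Then $|\cdot|$ is a norm, $\mathcal R(x)\le|x|$ and $A(x)\le\Psi\|x\|_2$. Decomposability gives

$$\mathcal R(\theta^*+x)-\mathcal R(\theta^*)\ge B(x)-A(x).\tag{6.1}$$

Let $\xi=b-H\theta^*$, so that $\pm\xi^\top x\le\lambda|x|$. Define

$$q(x)=\tfrac12x^\top Hx,\qquad\varphi_\alpha(x)=\alpha\big[\mathcal R(\theta^*+x)-\mathcal R(\theta^*)\big]-\xi^\top x,\qquad F_\alpha=q+\varphi_\alpha .$$

Thus $F_\alpha$ is the objective (1.1) centered at $\theta^*$, and $\varphi_\alpha$ is convex with $\varphi_\alpha(0)=0$. We also use the forms

$$\langle u,u'\rangle_P=u^\top Pu',\qquad p(u)=\langle u,u\rangle_P=L\|u\|_2^2-q(u),\qquad e(u)=\tfrac L2\|u\|_2^2-q(u).$$

They are not assumed to be positive. Note that $h\le1/4$ and $4/7\le\beta<1$.

### 6.1 The Barrier

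We first extend the restricted eigenvalue condition beyond its cone.

**Lemma 6.1.** Let $\omega=\min\{u^\top Hu:u\in\mathcal M_0,\ |u|=1\}$. Then $\omega\ge\kappa/(4\Psi^2)$, and

$$\delta^\top H\delta\ge\kappa\|\delta\|_2^2-16\,\omega|\delta|^2/\gamma^2\quad\text{for all }\delta\in\mathbb R^d .$$

*Proof.* On $\mathcal M_0$ we have $|u|\le2A(u)\le2\Psi\|u\|_2$, which gives the first claim.

Let $u$ attain the minimum, so that $A(u)\ge1/2$. By homogeneity, assume $|\delta|=\gamma/4$. Then

$$B(u\pm\delta)-(1+\gamma)A(u\pm\delta)\le-\gamma A(u)+2|\delta|\le0 .$$

Hence $u\pm\delta\in\mathcal M_\gamma$. Averaging Assumption 2.2 over the two signs gives $\omega+\delta^\top H\delta\ge\kappa\|\delta\|_2^2$. ∎

The same number $\omega$ limits both the negative curvature outside the cone and the effect of noise inside it. Define

$$\ell=\frac{\lambda^2}\omega,\qquad G(x)=q(x)+\ell,\qquad\mathcal D=\mathcal M_\gamma\cup\Big\{x:|x|\le\frac{\gamma\lambda}{4\omega}\Big\}.$$

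The set $\mathcal D$ is closed.

**Lemma 6.2.** The following statements hold.

(i) If $x\in\mathcal D$, then $2G(x)\ge\kappa\|x\|_2^2+\ell>0$ and $h^2p(x)\le G(x)/8$.

(ii) If $u=\sum_ia_ix_i$ with $x_i\in\mathcal D$ and $\sum_ia_i^2\le8$, then $p(u)\ge e(u)\ge-\frac h8\sum_iG(x_i)$.

(iii) If $y\in\partial\mathcal D$ and $\alpha\ge27\lambda/\gamma^2$, then $F_\alpha(y)\ge\ell+G(y)$.

(iv) If $x\in\mathcal D$ and $\alpha,r>0$, then $F_{(1+r)\alpha}(x)\ge(1+r')F_\alpha(x)-2rG(x)$ for some $r'\in\{0,r\}$.

*Proof.* (i) Assumption 2.2 and Lemma 6.1 give $2q(x)\ge\kappa\|x\|_2^2-\ell$ on $\mathcal D$, which is the first claim. It follows that $p(x)\le K(2G(x)-\ell)+\ell/2\le2KG(x)$. Now use $h^2=1/(16K)$.

(ii) We first show that $\kappa|x|^2\le18\Psi^2G(x)$ on $\mathcal D$. On $\mathcal M_\gamma$ this follows from $|x|\le3\Psi\|x\|_2$ and (i). On the ball,

$$\kappa|x|^2\le4\Psi^2\omega|x|^2\le\Psi^2\ell/4\le\Psi^2G(x).$$

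Assumption 2.3 and the Cauchy–Schwarz inequality now give

$$e(u)\ge-\frac{h\kappa}{1152\Psi^2}|u|^2\ge-\frac{h\kappa}{144\Psi^2}\sum_i|x_i|^2\ge-\frac h8\sum_iG(x_i).$$

(iii) A boundary point satisfies $B(y)\ge(1+\gamma)A(y)$ and $|y|\ge\gamma\lambda/(4\omega)$. The first inequality gives $B(y)-A(y)\ge\gamma|y|/3$. By (6.1),

$$\varphi_\alpha(y)\ge\Big(\frac{\alpha\gamma}3-\lambda\Big)|y|\ge\frac{8\lambda}\gamma\cdot\frac{\gamma\lambda}{4\omega}=2\ell .$$

(iv) Let $D=\mathcal R(\theta^*+x)-\mathcal R(\theta^*)$, so that $F_{(1+r)\alpha}(x)=F_\alpha(x)+r\alpha D$. If $D\ge0$, take $r'=0$. Otherwise $x\in\mathcal M_0$ by (6.1), and

$$-\xi^\top x\le\lambda|x|\le\tfrac12\omega|x|^2+\tfrac12\ell\le q(x)+\tfrac12\ell .$$

Then $\alpha D=F_\alpha(x)-q(x)+\xi^\top x\ge F_\alpha(x)-2G(x)$, and we take $r'=r$. ∎

### 6.2 Proof of Theorem 3.1

Let $x_t=\theta^{(t)}-\theta^*$ and $w_t=v_t+hx_t$. Define the potential

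$$\mathcal E_t=F_{\alpha_t}(x_t)+\frac\beta2p(w_t)+\frac h8\big[G(x_t)+G(x_{t-1})\big].$$

We prove by induction that

$$x_{t-1},x_t\in\mathcal D\quad\text{and}\quad\mathcal E_t\le\ell\qquad\text{whenever }\alpha_t\ge27\lambda/\gamma^2.\tag{6.2}$$

**Step 1: Initialization.** We have $x_{-1}=x_0=-\theta^*\in\mathcal M_0$. Since $\alpha_0=\mathcal R^*(b)$,

$$F_{\alpha_0}(x_0)=b^\top\theta^*-\alpha_0\mathcal R(\theta^*)-q(x_0)\le\ell-G(x_0).$$

By Lemma 6.2(i), the other terms of $\mathcal E_0$ total at most $G(x_0)/8$. Thus $\mathcal E_0\le\ell$.

Now assume (6.2) at time $t$. We drop the index $t$ and mark times $t\pm1$ by superscripts $\pm$. Write $F=F_{\alpha_t}$ and $\varphi=\varphi_{\alpha_t}$. By (3.2), the vector

$$g=-P(v^+-\beta v)-\tfrac12H(x+x^+)=-Lv^++\beta Pv-Hx$$

belongs to $\partial\varphi(x^+)$.

**Step 2: The iterate does not cross the barrier.** Let $u=av^+$ with $a\in[0,1]$, and let $y=x+u$. Convexity gives

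$$\varphi(y)-\varphi(x)\le a\big[\varphi(x^+)-\varphi(x)\big]\le g^\top u .$$

Also $q(y)-q(x)=x^\top Hu+q(u)$ and $u^\top v^+\ge\|u\|_2^2$. Therefore

$$F(y)-F(x)\le-p(u)+\beta\langle v,u\rangle_P .\tag{6.3}$$

Substitute $v=w-hy+hu$ and use $1-\beta-\beta h=2\beta h$. The right side of (6.3) becomes

$$\frac\beta2p(w)+\frac\beta2h^2p(y)-\Big[\frac\beta2p(w-u)+\frac\beta2p(hy+u)+2\beta h\,p(u)\Big].$$

Suppose that $y\in\mathcal D$. Lemma 6.2(ii) applies to each of

$$w-u=(2+h)x-x^--y,\qquad hy+u=(1+h)y-x,\qquad u=y-x .$$

The weights in the bracket sum to at most one, so the bracket is at least $-\frac h8[G(x^-)+G(x)+G(y)]$. Together with Lemma 6.2(i), this gives

$$F(y)\le\mathcal E_t+G(y)/8<\ell+G(y).$$

By Lemma 6.2(iii), $y\notin\partial\mathcal D$. The segment from $x$ to $x^+$ thus starts in $\mathcal D$ and never meets $\partial\mathcal D$. Hence $x^+\in\mathcal D$.

**Step 3: The potential stays below $\ell$.** Taking $a=1$ in (6.3) gives

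$$F(x^+)-F(x)\le-\langle v^+-\beta v,v^+\rangle_P .\tag{6.4}$$

Since $\varphi(0)=0$, we have $\varphi(x^+)\le g^\top x^+$. Using $x^\top Hx^+=q(x)+q(x^+)-q(v^+)$, we obtain

$$F(x^+)+\tfrac12\big[q(x)+q(x^+)-q(v^+)\big]\le-\langle v^+-\beta v,x^+\rangle_P .\tag{6.5}$$

Add $h$ times (6.5) to (6.4). The resulting right side is $-\langle v^+-\beta v,w^+\rangle_P$. Because $v^+-\beta v=\beta(w^+-w)+2\beta hv^+$, polarization gives

$$\langle v^+-\beta v,w^+\rangle_P=\frac\beta2\big[p(w^+)-p(w)+p(w^+-w)\big]+\beta h\big[p(v^+)+p(w^+)-h^2p(x^+)\big].$$

We next lower the penalty. Lemma 6.2(iv) with $r=h/20$ yields

$$(1+h)F(x^+)\ge c\,F_{\alpha_{t+1}}(x^+)-\frac h8G(x^+),$$

where $c=(1+h)(1+r')$ satisfies $1+h\le c\le\min\{1+2h,\,11/8\}$. Combine these relations with $q=G-\ell$ and $\beta h^3p(x^+)\le\frac h8G(x^+)$. The result is

$$c\Big[F_{\alpha_{t+1}}(x^+)+\frac\beta2p(w^+)\Big]+\frac h2G(x)+\frac h4G(x^+)+W\le F(x)+\frac\beta2p(w)+h\ell,\tag{6.6}$$

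where

$$W=(1+2h-c)\frac\beta2p(w^+)+\frac\beta2p(w^+-w)+\Big[\beta h\,p(v^+)-\frac h2q(v^+)\Big].$$

Since $\beta\ge1/2$, the last bracket is at least $(\beta+\frac12)h\,e(v^+)$. Lemma 6.2(ii) applies to

$$w^+=(1+h)x^+-x,\qquad w^+-w=(1+h)x^+-(2+h)x+x^-,\qquad v^+=x^+-x .$$

The three weights are nonnegative and sum to at most $(1+h)/2\le5/8$. Hence

$$W\ge-\frac{5h}{64}\big[G(x^-)+G(x)+G(x^+)\big].$$

Insert this into (6.6). The last term of $\mathcal E_t$ absorbs the losses in $G(x^-)$ and $G(x)$, so

$$c\Big[F_{\alpha_{t+1}}(x^+)+\frac\beta2p(w^+)\Big]+\frac h2G(x)+\frac{11h}{64}G(x^+)\le\mathcal E_t+h\ell\le c\,\ell .$$

As $c\le11/8$, the left side is at least $c\,\mathcal E_{t+1}$. This proves (6.2).

**Step 4: Error bounds.** By (6.2) and Lemma 6.2(ii) applied to $w_t$, we have $F_{\alpha_t}(x_t)\le\ell$. Lemma 6.2(i) and (6.1) then give

$$\frac\kappa2\|x_t\|_2^2+(\alpha_t-\lambda)B(x_t)\le\frac32\ell+(\alpha_t+\lambda)\Psi\|x_t\|_2 .$$

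Set $z_1=\kappa\|x_t\|_2/(\Psi\alpha_t)$ and $z_2=\kappa B(x_t)/(\Psi^2\alpha_t)$. Since $\lambda\le\alpha_t/27$ and $\ell\le4\Psi^2\lambda^2/\kappa$,

$$\frac{z_1^2}2+\frac{26}{27}z_2\le\frac6{729}+\frac{28}{27}z_1 .$$

This forces $z_1\le2.1$ and $z_2\le0.6$. Both error bounds follow, because $\mathcal R(x_t)\le\Psi\|x_t\|_2+B(x_t)$.

Finally, $\log(1+h/20)\ge1/(80\sqrt K+1)\ge1/(81\sqrt K)$, which gives the bound on $\alpha_t$. ∎

### 6.3 Proof of Theorem 4.1

The bound on $T$ follows from the decay of $\alpha_t$. Let $\bar\alpha=27\lambda/\gamma^2$ and $a=\frac{81}{80}\max\{\bar\alpha,\mu\}$. Let $j$ be the last index in $\{0,\dots,T\}$ with $\alpha_j\ge\bar\alpha$, and let $j=0$ if there is none. In both cases $\alpha_j\le a$.

We claim that $j$ is admissible and that the two errors of $\theta^{(j)}$ are at most $3\Psi a/\kappa$ and $3\Psi^2a/\kappa$. In the first case this follows from Theorem 3.1 and the triangle inequality. In the second case admissibility is trivial, and the error bounds follow from

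$$\kappa\|\theta^*\|_2^2\le\theta^{*\top}H\theta^*\le(\alpha_0+\lambda)\mathcal R(\theta^*),\qquad\mathcal R(\theta^*)\le\Psi\|\theta^*\|_2 .$$

The selected index is therefore at least $j$. Comparing $\hat\theta$ with $\theta^{(j)}$ bounds its errors by $9\Psi a/\kappa$ and $9\Psi^2a/\kappa$. Since $9\cdot27\cdot81/80<250$, the theorem follows. ∎

## A Proof of Proposition 3.2

Let $M=H$ and $Q=K$ in case (a). Let $M=H^2$ and $Q=K^2$ in case (b). With $b=H\theta^*$, every gradient is a scalar multiple of $M(\theta-\theta^*)$, and every proximal step rescales its argument. By induction, the output satisfies $\theta^*-\theta=\pi(M)\theta^*$ for a polynomial $\pi$ of degree at most $T$ with $\pi(0)=1$.

Let $a_0,\dots,a_T$ be the extremal points of the degree $T$ Chebyshev polynomial on $[\kappa,L]$ in case (a), or on $[\kappa^2,L^2]$ in case (b). Let $l_j$ be their Lagrange polynomials. The signs of $l_j(0)$ alternate, so $\Gamma=\sum_j|l_j(0)|$ is the absolute value at $0$ of that Chebyshev polynomial. Hence $\Gamma\le\big(\frac{\sqrt Q+1}{\sqrt Q-1}\big)^T$.

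Choose $H\succ0$ with $M=\mathrm{diag}(a_0,\dots,a_T)$, and set $(\theta^*_j)^2=|l_j(0)|/\Gamma$. Then

$$1=\sum_jl_j(0)\pi(a_j)\le\Gamma\sum_j(\theta_j^*)^2|\pi(a_j)|\le\Gamma\|\pi(M)\theta^*\|_2 .\qquad∎$$

## B Proof of Corollary 4.2

We have $\mathbb EH=\Sigma$ and $\mathbb Eb=\Sigma\theta^*$. Given the missing pattern, the inner product of a row of $Z$ with a unit vector $u$ is centered Gaussian with variance at most $V$. Thus $u^\top(H-\Sigma)u$ is an average of independent centered variables with subexponential norm $O(V)$.

Fix an integer $m\ge1$ with $m\log d\le n$. Bernstein's inequality and a $1/4$-net on each support show that, with probability at least $1-1/(4d)$,

$$|u^\top(H-\Sigma)u|\le C_1V\sqrt{m\log d/n}\quad\text{for all }2m\text{-sparse unit vectors }u .$$

Lemma 12 in the supplement of Loh and Wainwright (2012) states that a quadratic form bounded in absolute value by $\epsilon$ on such vectors is bounded by $27\epsilon(\|\delta\|_2^2+\|\delta\|_1^2/m)$ at every $\delta$. For large $C_0$, this gives

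$$|\delta^\top(H-\Sigma)\delta|\le10^{-4}\Lambda_{\min}(\Sigma)\sqrt{m/s}\,\big(\|\delta\|_2^2+\|\delta\|_1^2/m\big).$$

Take $m=s$. Since $\|\delta\|_1^2\le9s\|\delta\|_2^2$ on $\mathcal M_1$, Assumption 2.2 holds with $\gamma=1$ and the stated $\kappa$.

Next take $m=s\lceil K_\Sigma\rceil$. Then

$$\delta^\top H\delta\le L\|\delta\|_2^2+\frac{10^{-4}\Lambda_{\min}(\Sigma)}{s\sqrt{K_\Sigma}}\|\delta\|_1^2 .$$

As $K=4K_\Sigma$, the tolerance allowed in Assumption 2.3 is $\Lambda_{\min}(\Sigma)/(9216\,s\sqrt{K_\Sigma})$. So that assumption holds as well.

Each coordinate of $b-\Sigma\theta^*$ and of $(H-\Sigma)\theta^*$ is an average of independent centered variables with subexponential norm $O(\sigma\sqrt V+V\|\theta^*\|_2)$. Set

$$\lambda=C_2\big(\sigma\sqrt V+V\|\theta^*\|_2\big)\sqrt{\log d/n}.$$

By Bernstein's inequality, both vectors have $\ell_\infty$ norm at most $\lambda/2$ with probability at least $1-1/(2d)$. On this event Assumption 2.1 holds, and $\mu\le(V\|\theta^*\|_2+\lambda)/n=O(\lambda)$. Theorem 4.1 completes the proof. ∎

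## References

Agarwal, A., Negahban, S. and Wainwright, M. J. (2012). Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.*

Hairer, E., Lubich, C. and Wanner, G. (2006). *Geometric Numerical Integration.* Springer.

Hermant, J., Aujol, J.-F., Dossal, C. and Rondepierre, A. (2024). Study of the behaviour of Nesterov accelerated gradient in a non convex setting: the strongly quasar convex case. Preprint.

Hinder, O., Sidford, A. and Sohoni, N. (2020). Near-optimal methods for minimizing star-convex functions and beyond. *COLT.*

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*

Liang, J., Fadili, J. and Peyré, G. (2017). Activity identification and local linear convergence of forward–backward-type methods. *SIAM J. Optim.*

Lin, Q. and Xiao, L. (2015). An adaptive accelerated proximal gradient method and its homotopy continuation for sparse optimization. *Comput. Optim. Appl.*

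Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.*

Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *JMLR.*

Martínez-Rubio, D. (2025). Smooth quasar-convex optimization with constraints. Preprint.

Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.

Wang, Z., Liu, H. and Zhang, T. (2014). Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. *Ann. Statist.*

Wilson, A., Recht, B. and Jordan, M. I. (2021). A Lyapunov analysis of accelerated methods in optimization. *JMLR.*

Xiao, L. and Zhang, T. (2013). A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM J. Optim.*

Zhao, T., Li, X., Xu, Y. and Liu, H. Statistical and computational tradeoffs of regularized Dantzig-type estimator. Manuscript.
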